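# Privacy Budgeting with Free Rejections: The Asymptotically Optimal Error of the Sparse Vector Technique with Individual Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a platform that admits a query only when the data are significant enough to it, charges only the datablocks that serve admitted queries, and retires a block after $k$ charges. We ask how accurately it can decide on $T$ adaptively chosen queries under $(\epsilon,\delta)$-differential privacy. For databases of unrestricted size, fixed $k,\epsilon,\delta>0$, and a failure probability tending slowly to zero, we prove that the optimal error is $(1+o(1))\ln T/\theta^*$. Here $\theta^*$ is the largest $\theta$ for which a Gamma variable of shape $k$ and its multiple by $e^{-\theta}$ are $(\epsilon,\delta)$-indistinguishable. Fresh Gumbel noise attains this error. Hidden thresholds and other secret state therefore give no first-order gain, and the $\ln(1/\delta)$ overhead of known algorithms is necessary. For databases of $n$ blocks, with $(\ln T)^{\omega(1)}\le n\le T^{1-\Omega(1)}$ and $\delta=o(1/n)$, we prove a lower bound of $(1-o(1))\ln n\,\ln(T/n)/\epsilon$. An algorithm with pure privacy matches its order when $k=O(\ln n)$ and the thresholds are at most of that order.**

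***Index Terms*—Differential privacy, privacy budgeting, sparse vector technique, lower bounds**

## I. Introduction

A machine learning platform can run indefinitely under differential privacy [1] if it keeps a separate budget for each datablock and retires exhausted blocks as new ones arrive [2]. Li, Xiang, Zhou and Peng [3] argued that these budgets should go to the queries that benefit most. They observed that finding those queries is itself a disclosure, because the significance of data to a query is private. Their access controller compares a noisy significance with a threshold and charges a block only when the query is admitted.

This design combines two savings: rejections are free, and blocks are charged individually. Each is well understood alone. The sparse vector technique [4] makes rejections free by keeping a noisy threshold hidden. Parallel composition allows separate budgets. If every comparison reads one block, the two combine easily, with one hidden threshold per block.

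The difficulty begins when admission depends on the pooled significance of many blocks. Queries admitted on other blocks then expose a shared threshold, while a block that has served nothing keeps influencing the answers.

Kaplan, Mansour and Stemmer [5] and Cohen and Lyu [6] showed that both savings remain available in this setting, at a price. Even if each block serves only one query, their error over $T$ queries is at least of order $\ln T\,\ln(1/\delta)/\epsilon$. The classical technique, which stops at the first admission, needs only $O(\ln T/\epsilon)$. The extra factor is known to be unavoidable for algorithms that simply run independent private tests [6], [7]. To our knowledge, it was not known whether a better use of secret state could remove it.

We show that it cannot, and we find the optimal leading constant. The information that no algorithm can hide is *how long a block survives*. An accurate controller favors queries that are significant to its database, so blocks in the database retire sooner than similar blocks outside it. We construct queries that fix the ratio of the two retirement rates, whatever the controller does.

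Our contributions are as follows. First, for databases of unrestricted size and fixed $k,\epsilon,\delta$, we determine the optimal error up to a factor $1+o(1)$ as $T\to\infty$ (Theorem 3). Second, in the same model, pure and concentrated privacy force error $\Omega(T)$ and $\Omega(\sqrt T)$, nearly as much as paying for every query (Corollary 1). Third, a product of two logarithms is already necessary when there are fewer blocks than queries and $\delta=o(1/n)$ (Theorem 4). This last bound has the right order for small $k$ and small thresholds (Theorem 5). All our lower bounds use adaptive queries and a large finite domain.

## II. Related Work

### A. Privacy Budgeting and Individual Charging

Sage [2] introduced block-level accounting, and [3] added admission by significance. The filter of [3] redraws all its noise at each comparison. A long run of its uncharged rejections has an unbounded likelihood ratio, so its ledger does not certify pure privacy. Our results show that fresh noise is nevertheless the right design for pooled significance, provided that $\delta>0$.

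The idea that a record pays only for the choices that cover it goes back to private set cover [8]. It was developed into a sparse vector technique in [5] and sharpened by target charging [6]. With $L=\ln(1/\delta)$, target charging gives error $O((\sqrt{kL}+L)\ln T/\epsilon)$, the best previous bound for our problem. Liu *et al.* [9] recently combined it with individual privacy filters [10], motivated by advertising measurement.

Our Algorithm 1 belongs to this family, and Gumbel noise has been used in threshold tests before [11]. The main new result is the matching converse over all algorithms.

Ghazi *et al.* [12] showed that subsampling turns one-sided privacy into pure privacy. They used this to remove $\delta$ from set cover and from shifting heavy hitters. Our Algorithm 2 is their construction with more noise. We add an accuracy guarantee for every adaptive query, measured on the full surviving database.

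### B. Lower Bounds

Selecting $k$ good counts out of $T$ requires error of order $\sqrt k\ln T$ at constant $\epsilon$ [13], [14]. Cohen *et al.* [15] proved a logarithmic lower bound for monitoring a single counter. These results do not give a product of logarithms at $k=1$. The examples in [6], [7], [12] that exhibit the cost of repeated rejections concern specific algorithms. We borrow the use of Beta priors from Steinke and Ullman [14], but our test uses survival in place of a correlation score.

## III. Preliminaries

### A. Differential Privacy

Two random variables $Y,Y'$ are *$(\epsilon,\delta)$-indistinguishable* if $\Pr[Y\in E]\le e^\epsilon\Pr[Y'\in E]+\delta$ for every event $E$, and likewise with the roles exchanged. The same inequalities then hold for expectations of $[0,1]$-valued functions.

**Definition 1** (Differential Privacy). *A database is a finite multiset of elements of a domain $\mathcal X$. An interactive mechanism is $(\epsilon,\delta)$-differentially private (DP) if, for every analyst, database $D$ and $x\in\mathcal X$, its transcripts on $D$ and $D+x$ are $(\epsilon,\delta)$-indistinguishable.*

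The case $\delta=0$ is pure privacy. A mechanism is $\rho$-zCDP [16] if the Rényi divergences of every order $\lambda>1$ between these transcripts are at most $\rho\lambda$. By convexity, these guarantees survive averaging over a random choice of $D$, $x$ and the analyst.

### B. The Gamma Pair

Let $G$ be a sum of $k$ independent standard exponential variables. Then

$$\Pr[G\le z]=\Pr[\mathrm{Poi}(z)\ge k].\tag{1}$$

We call $(G,e^{-\theta}G)$ the *Gamma pair of slope $\theta$*. The density of $e^{-\theta}G$ divided by that of $G$ is

$$\exp\big(k\theta-(e^\theta-1)y\big).\tag{2}$$

This ratio decreases in $y$, so indistinguishability need only be checked on half-lines. The smallest valid $\delta$ is continuous in $(\theta,\epsilon)$ and nondecreasing in $\theta$. It is $0$ at $\theta=0$ and tends to $1$ as $\theta\to\infty$. Hence the following number is positive and finite.

**Definition 2** (Critical Slope). *For $\epsilon>0$ and $0<\delta<1$, let $\theta^*(k,\epsilon,\delta)$ be the largest $\theta$ for which the Gamma pair is $(\epsilon,\delta)$-indistinguishable.*

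Throughout, $L=\ln(1/\delta)$.

**Lemma 1.** *(a) The pair is $(\epsilon,\delta)$-indistinguishable if $\theta\le1$ and $(e^\theta-1)(\sqrt{2kL}+L)+k\theta^2\le\epsilon$. In particular, if $\epsilon\le1\le L$, then*

$$\theta^*\ge\frac{\epsilon}{4(\sqrt{2kL}+L)}.$$

*(b) Let $\epsilon\le1$, $\delta\le\min\{\epsilon^2,e^{-16}\}$ and $u=\max\{L/8,\sqrt{kL}/4\}$. The pair of slope $3\epsilon/u$ is not $(2\epsilon,2\delta)$-indistinguishable.*

*Proof.* (a) By (2), the privacy losses in the two directions are distributed as

$$(e^\theta-1)(G-k)+k(e^\theta-1-\theta)\quad\text{and}\quad(1-e^{-\theta})(k-G)+k(e^{-\theta}-1+\theta).$$

Each of the events $G-k>\sqrt{2kL}+L$ and $k-G>\sqrt{2kL}$ has probability at most $e^{-L}$ [17, Lemma 1]. So each loss exceeds $\epsilon$ with probability at most $\delta$.

(b) Let $f$ be the density of $G$. Stirling's bound gives $f(k)\ge1/(e\sqrt k)$. For $v\ge0$,

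$$0\le-(\ln f)'(k+v)=\frac{v+1}{k+v}\le\min\Big\{1,\frac{v+1}{k}\Big\}.$$

Since $u\ge\sqrt k\ge 1$, we get $\ln(f(k)/f(k+2u))\le\min\{2u,4u^2/k\}\le L/4$. Thus $\Pr[G\ge k+u]\ge uf(k+2u)\ge\delta^{1/4}/e$. On $[k+u,\infty)$ the ratio (2) is at most $e^{-3\epsilon}$. Therefore

$$\Pr[G\ge k+u]-e^{2\epsilon}\Pr[e^{-\theta}G\ge k+u]\ge\frac{\epsilon\,\delta^{1/4}}{2e}\ge\frac{\delta^{3/4}}{2e}>2\delta.\qquad\square$$

## IV. Architecture and Formulation

### A. Access Control with Free Rejections

Each element of $D$ is a *datablock*, such as the data of one user or device, and is the unit of privacy. An analyst submits at most $T$ queries, choosing each after seeing the earlier answers. Query $j$ consists of a significance function $p_j:\mathcal X\to[0,1]$ and a real threshold $\tau_j$. A *monitor* must admit or reject it at once.

An admitted query charges one unit to every $x$ with $p_j(x)>0$. A rejected query charges nothing. A block is *live* until it has been charged $k$ times. The charges of every $x\in\mathcal X$, whether or not it is in $D$, are thus determined by the transcript. The pooled significance of query $j$ is

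$$q_j(D)=\sum_{x\in D,\ x\text{ live}}p_j(x).$$

This is the individual-charging problem of [5], [6]. It differs from the setting of [3], where each comparison concerns a single block. A growing database is modeled by including the arrival time in $x$ and setting $p_j(x)=0$ before that time. We study the privacy cost of the admission decisions only. Training on admitted queries needs its own budget.

### B. Problem Formulation

**Definition 3** (Margin). *A monitor has margin $\Delta>0$ and failure probability $\beta$ if, for every database and analyst, with probability at least $1-\beta$ it rejects every query with $q_j(D)\le\tau_j$ and admits every query with $q_j(D)\ge\tau_j+\Delta$.*

The margin is our measure of error. Let $\Delta^*(T,k,\epsilon,\delta,\beta)$ be the infimum of the margins that $(\epsilon,\delta)$-DP monitors can achieve on every finite domain. A monitor may keep any secret state, read retired blocks and use unlimited computation.

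## V. Free Rejections: Databases of Unrestricted Size

### A. A Memoryless Monitor

Algorithm 1 is equivalent to adding fresh Gumbel noise of scale $1/\theta$ to each pooled significance and comparing the result with a shifted threshold.

> **Algorithm 1: Filtering with Fresh Noise**
>
> **Input:** database $D$, slope $\theta$, parameters $T,k,\beta$.
>
> For each query $(p_j,\tau_j)$:
> 1. Set $h_j=(\beta/T)\exp\big(\theta(q_j(D)-\tau_j)\big)$.
> 2. Admit the query with probability $1-e^{-h_j}$.
> 3. If it is admitted, update the charges.

**Theorem 1.** *For $T\ge3$, Algorithm 1 has failure probability $\beta$ and margin $\theta^{-1}\ln\big(\frac T\beta\ln\frac T\beta\big)$. Its transcripts on $D$ and $D+x$ are the images of $G$ and $e^{-\theta}G$ under one randomized map. In particular, it is $(\epsilon,\delta)$-DP for $\theta\le\theta^*(k,\epsilon,\delta)$.*

*Proof.* A query that must be rejected has $h_j\le\beta/T$. One that must be admitted has $h_j\ge\ln(T/\beta)$. Each is answered wrongly with probability at most $\beta/T$, which proves accuracy.

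Fix $D$, $x$ and the analyst. Given $Y\in\{G,e^{-\theta}G\}$, place one point at $Y$ and $k-1$ independent uniform points in $[0,Y]$. These are the first $k$ points of a Poisson process of rate $\nu$, where $\nu=1$ or $e^\theta$ respectively. Start a pointer at $0$.

Given the transcript so far, let $h$ and $rh$ be the values of $h_j$ on $D$ and on $D+x$. Then $1\le r\le e^\theta$, and $r=1$ unless $x$ is live and $p_j(x)>0$. Put

$$u=h\,\frac{r-1}{e^\theta-1}\in[0,h].$$

Advance the pointer by $u$, stopping early if it reaches a new point. If it does, admit the query. Otherwise admit it with probability $1-e^{-(h-u)}$.

By the strong Markov property, the conditional probability of rejection is $e^{-\nu u-(h-u)}$. This equals $e^{-h}$ for $\nu=1$ and $e^{-rh}$ for $\nu=e^\theta$, as required. Every point reached causes a charge to $x$. After $k$ points we therefore have $u=0$ forever, and no further point is needed. $\square$

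### B. Every Monitor Reveals the Gamma Pair

**Theorem 2.** *Suppose an $(\epsilon,\delta)$-DP monitor on $\mathcal X=\{0,1\}^T$ has margin $\Delta$ and failure probability $\beta\in(0,1/8]$, where $0<\delta<1$. Let $\theta>0$ and $K=\lceil4ke^\theta(k+L)/\beta\rceil$. If*

$$(1+\beta)\,\theta\,(\Delta+1)\le\ln\frac{T}{2K},\tag{3}$$

*then the Gamma pair of slope $\theta$ is $(\epsilon+4\beta,e^{4\beta}\delta)$-indistinguishable.*

The proof rests on an attack in which each threshold lies a geometrically distributed distance below the true count. Because this distribution is memoryless, every query that the monitor may admit is equally likely to involve the extra block. The monitor's choice among these queries is then irrelevant.

In the next lemma, $\beta$ enters only as a factor. This matters because $\beta$ may be much larger than $\delta$.

**Lemma 2.** *Take any monitor on $\{0,1\}^T$ with margin $\Delta$ and failure probability $\beta$. Let $0<\alpha<\alpha'<1$, and define $\vartheta$ by*

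$$\frac{\alpha'}{1-\alpha'}=e^\vartheta\frac{\alpha}{1-\alpha}.$$

*Let $K$ be a positive integer with $Te^{-\vartheta\lceil\Delta\rceil}\ge2K$, and put $\gamma=1-\beta-e^{-K/4}$. For every $N$ there is a joint random choice of a database $B$ of size $N$, a block $x$, an analyst and two sets of transcripts $E_-,E_+$ such that*

$$
\begin{aligned}
P_0(E_-)&\ge\gamma\Pr[\mathrm{Bin}(K,\alpha)<k], &\quad P_1(E_-)&\le\Pr[\mathrm{Bin}(K,\alpha')<k]+o(1),\\
P_0(E_+)&\le\Pr[\mathrm{Bin}(K,\alpha)\ge k], &\quad P_1(E_+)&\ge\gamma\Pr[\mathrm{Bin}(K,\alpha')\ge k]-o(1).
\end{aligned}
$$

*Here $P_0$ and $P_1$ refer to runs on $B$ and on $B+x$, and $o(1)$ is for $N\to\infty$ with all else fixed.*

*Proof.* Let $\mu$ be the law of $T$ independent Bernoulli$(\alpha)$ bits. Draw $x$ and the $N$ blocks of $B$ independently from $\mu$. Independently draw $s_1,\dots,s_T\in\{0,1,\dots\}$ with $\Pr[s_j\ge i]=e^{-\vartheta i}$. Query $j$ is

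$$p_j(y)=y_j,\qquad\tau_j=q_j(B)-s_j.$$

For fixed $B$ and $s$ this is a legitimate analyst, since $q_j(B)$ is determined by the earlier answers. By a Chernoff bound, at least $K$ indices have $s_j\ge\Delta$, except with probability $e^{-K/4}$.

Let $H$ be the sum of $x_j$ over the first $K$ admitted queries, or over all admitted queries if there are fewer. Let $V$ be the event that at least $K$ queries are admitted and the first $K$ of them have $s_j\ge1$. Set

$$E_-=V\cap\{H<k\},\qquad E_+=\{H\ge k\}.$$

*The run on $B$.* Here $q_j(B)-\tau_j=s_j$, so accuracy gives $P_0(V)\ge\gamma$. The block $x$ is independent of $s$ and of the transcript. Both bounds on $P_0$ follow.

*The run on $D=B+x$.* The thresholds can be written as

$$\tau_j=q_j(D)-s_j-x_j\mathbf 1[x\text{ is live}].\tag{4}$$

The run and both events are therefore functions of $(D,x)$, of $s$ and of the monitor's coins. We modify this experiment twice.

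First, given the multiset $D$, the block $x$ follows the empirical distribution of $D$. The expected total variation distance of this distribution from $\mu$ tends to zero as $N\to\infty$, because the domain is finite. At a cost of $o(1)$ in every probability, we may thus draw $x\sim\mu$ independently of $D$ and define the thresholds by (4).

Second, we delete the indicator from (4). The run is unchanged up to and including the $k$th charge to $x$. If that charge occurs among the first $K$ admissions, then $E_+$ holds and $E_-$ fails in both versions. Otherwise the two runs agree through the $K$th admission, or to the end if there is none. So neither event changes.

Now $\tau_j=q_j(D)-\ell_j$, where $\ell_j=s_j+x_j$. The transcript is a function of $D$, $\ell$ and the coins. Given these, the bits $x_j$ are independent. For $\ell_j\ge1$, the conditional odds of $x_j=1$ are

$$\frac{\alpha\,e^{-\vartheta(\ell_j-1)}}{(1-\alpha)\,e^{-\vartheta\ell_j}}=\frac{\alpha'}{1-\alpha'}.$$

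Let $V'\supseteq V$ be the event that at least $K$ queries are admitted and the first $K$ of them have $\ell_j\ge1$. It is determined by $D$, $\ell$ and the coins. Conditionally on $V'$, therefore, $H\sim\mathrm{Bin}(K,\alpha')$.

For fixed $D$ and $\ell$, the modified thresholds again come from a legitimate analyst. Since $\ell_j\ge s_j$, accuracy gives $\Pr[V']\ge\gamma$. Both bounds on $P_1$ follow. $\square$

*Proof of Theorem 2.* We first compare binomial and Poisson tails. Throw $\mathrm{Poi}(w)$ balls uniformly into $K$ bins. The number $Z_w$ of occupied bins has law $\mathrm{Bin}(K,1-e^{-w/K})$. It is at most the number of balls, and the first $k$ balls collide with probability at most $k^2/K$. Also, for $i\le K$,

$$\Pr[Z_w=i]\le\frac{w^i}{i!}\,e^{-w(K-i)/K}.$$

Together with (1), these facts give

$$
\begin{aligned}
\Pr[G>w]&\le\Pr[Z_w<k]\le e^{kw/K}\Pr[G>w],\\
(1-k^2/K)\Pr[G\le w]&\le\Pr[Z_w\ge k]\le\Pr[G\le w].
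\end{aligned}\tag{5}
$$

Fix $0<z\le2(k+L)$ and put $z'=e^\theta z$. Our choice of $K$ makes each of $kz'/K$, $k^2/K$ and $e^{-K/4}$ at most $\beta$. Take $\alpha=1-e^{-z/K}$ and $\alpha'=1-e^{-z'/K}$, so that

$$\vartheta=\ln(e^{z'/K}-1)-\ln(e^{z/K}-1).$$

The derivative of $\ln(e^y-1)$ with respect to $\ln y$ is $y/(1-e^{-y})\le1+y$. Hence $\vartheta\le(1+\beta)\theta$. By (3), Lemma 2 applies, with $\gamma\ge1-2\beta$.

Apply privacy to $E_-$ and $E_+$, let $N\to\infty$, and use (5). We obtain

$$
\begin{aligned}
(1-2\beta)\Pr[G>z]&\le e^{\epsilon+\beta}\Pr[e^{-\theta}G>z]+\delta,\\
(1-2\beta)(1-\beta)\Pr[e^{-\theta}G\le z]&\le e^\epsilon\Pr[G\le z]+\delta.
\end{aligned}
$$

For $\beta\le1/8$, both $e^\beta/(1-2\beta)$ and $1/((1-2\beta)(1-\beta))$ are at most $e^{4\beta}$. This proves the required inequalities on these half-lines.

No other half-lines matter. In the first direction, $z>2(k+L)$ gives $\Pr[G>z]\le2^ke^{-z/2}\le\delta$. In the second, the ratio (2) exceeds $1$ only for $y<k$. $\square$

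### C. The Optimal Margin

**Theorem 3.** *(a) Fix $k\ge1$, $\epsilon>0$ and $0<\delta<1$. Let $T\to\infty$ and $\beta\to0$ with $\ln(1/\beta)=o(\ln T)$. Then*

$$\Delta^*=(1+o(1))\,\frac{\ln T}{\theta^*(k,\epsilon,\delta)}.$$

*(b) Let $\epsilon\le1$, $0<\delta\le\min\{\epsilon^2,e^{-16}\}$, $1/T\le\beta\le\epsilon/8$ and $T\ge(300k(k+L)/\epsilon)^2$. Then, with absolute constants,*

$$\Delta^*=\Theta\left(\frac{(\sqrt{kL}+L)\ln T}{\epsilon}\right).$$

*Proof.* The upper bounds follow from Theorem 1 and Lemma 1(a).

For the lower bound in (a), fix $\theta>\theta^*$. By continuity, the pair of slope $\theta$ is not $(\epsilon+4\beta,e^{4\beta}\delta)$-indistinguishable once $\beta$ is small. So (3) fails. Since $\ln K=o(\ln T)$, we get $\Delta\ge(1-o(1))\ln T/\theta$. Now let $\theta$ decrease to $\theta^*$.

For (b), we may raise the failure probability to $\epsilon/8$. Take $\theta=3\epsilon/u\le3/2$, with $u$ as in Lemma 1(b). That lemma and Theorem 2 show that (3) fails. Here $2K\le\sqrt T$, so $\Delta+1>4u\ln T/(27\epsilon)$. The right side exceeds $2$, and $u=\Theta(\sqrt{kL}+L)$. $\square$

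Algorithm 1 depends on $(\epsilon,\delta)$ only through its slope. Part (a) therefore shows that, at a given first-order margin, this one algorithm satisfies every fixed $(\epsilon,\delta)$ guarantee that any monitor can satisfy.

The same attack applies to stronger notions of privacy.

**Corollary 1.** *Let $T$ be large, $k\le T/30$ and $\beta\le1/8$. On $\{0,1\}^T$, with databases of unrestricted size, every $(1,0)$-DP monitor has margin $\Omega(T)$. Every $1$-zCDP monitor has margin $\Omega(\sqrt T)$.*

*Proof.* Use Lemma 2 with $\alpha=1/2$, $\vartheta=1/\lceil\Delta\rceil$ and $K=\lfloor T/6\rfloor$. Then $\gamma\ge1/2$ and $k\le K/4$. For $i<k$,

$$\frac{\Pr[\mathrm{Bin}(K,\alpha')=i]}{\Pr[\mathrm{Bin}(K,1/2)=i]}=e^{\vartheta i}\Big(\frac2{1+e^\vartheta}\Big)^K\le e^{-\vartheta K/4}.$$

Let $A_0$ and $A_1$ be the lemma's bounds on $P_0(E_-)$ and $P_1(E_-)$ in the limit $N\to\infty$. Then $A_0\ge2^{-K-1}$ and $\ln(A_0/A_1)\ge\vartheta K/4-\ln2$.

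Pure privacy gives $\ln(A_0/A_1)\le1$, so $\lceil\Delta\rceil\ge K/7$.

Under $1$-zCDP, we have $A_0^\lambda A_1^{1-\lambda}\le e^{\lambda(\lambda-1)}$. Taking $\lambda=1+8/\vartheta$ yields

$$\frac{\vartheta K}4-\ln2\le1+\frac8\vartheta+\frac{\vartheta(K+1)\ln2}{8}.$$

Hence $\vartheta K/8\le10/\vartheta$, that is, $\lceil\Delta\rceil\ge\sqrt{K/80}$. $\square$

## VI. Free Rejections: Databases of Bounded Size

Lemma 2 hides one block in a database that is exponentially large in $T$. We now show that the obstruction also occurs in small databases, in the customary regime $\delta\ll1/n$.

### A. A Lower Bound

**Theorem 4.** *Fix $\epsilon>0$. Let $T\to\infty$ with $(\ln T)^{\omega(1)}\le n\le T^{1-\Omega(1)}$, $\delta=o(1/n)$, $\beta=o(1)$ and any $k\ge1$. On a suitable finite domain, every $(\epsilon,\delta)$-DP monitor for databases of at most $n+1$ blocks has margin*

$$\Delta\ge(1-o(1))\,\frac{\ln n\,\ln(T/n)}{\epsilon}.$$

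*This holds even if all significances are $0$ or $1$ and all queries share one threshold in $[0,\ln n\ln T/\epsilon]$.*

*Proof.* Suppose that, for a fixed $\eta\in(0,1/4)$ and infinitely many $T$, we have $\Delta\le(1-4\eta)\ln n\ln(T/n)/\epsilon$. Set

$$c=\frac{(1+\eta)\epsilon}{\ln n},\qquad\tau=\Big\lceil\frac2{\eta c}\Big\rceil,\qquad t=\tau+\lceil\Delta\rceil,\qquad\sigma=\frac{1+1/\tau}{1+c}<1.$$

Let $n_r=n(1+\eta)^{-r}$, and let $R=O(\ln T)$ be the first index with $n_R\le\ln^3T$. The interaction has $R$ phases of $T_0=\lfloor T/R\rfloor$ queries each. For phase $r$, put $b_r=1+c(n_{r-1}+1)$.

*Step 1: The instance.* A block $y$ has one bit $y_v$ for every answer string $v$ of length less than $T$. After the answers $v$, the analyst asks $p(y)=y_v$ with threshold $\tau$. Call $y$ *fresh at $v$* if none of the queries admitted along $v$ has charged it.

For each $v$ whose next query lies in phase $r$, independently draw $\pi_v\sim\mathrm{Beta}(1,b_r)$. Given $\pi$, draw $n+1$ blocks independently, generating their bits in order of the length of $v$. If $y$ is fresh at $v$, then $y_v$ is Bernoulli$(\pi_v)$. All other bits are zero. No block is charged twice, so $k$ plays no role.

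Let $B$ consist of the first $n$ blocks, and let $x$ be the last. Write $m_v$ for the number of blocks of $B$ that are fresh at $v$, and $s_v=\sum_{y\in B}y_v$ for their pooled significance.

*Step 2: Accuracy forces blocks to be used.* Reveal the bits of $B$ along a fixed answer string. At a position $v$ in phase $r$ with $m_v=m>n_r$, the conditional law of $s_v$ is beta-binomial. Let $U_{(t)}$ be the $t$th smallest of $m$ independent uniform variables. Then

$$\Pr[s_v\ge t]=\mathbb E(1-U_{(t)})^{b_r}=\prod_{i=0}^{t-1}\frac{m-i}{m-i+b_r}\ge\exp\Big(-\frac{tb_r}{m-t}\Big).$$

Both $t$ and $1/c$ are $o(n_R)$, so $b_r/(m-t)\le(1+\eta+o(1))c$. Moreover, $\tau c=O(1)$ and $(1+\eta)^2(1-4\eta)\le1-2\eta$. For large $T$, the probability is therefore at least $(n/T)^{1-\eta}$.

Call a full answer string *consistent* if $s_v>\tau$ at all its admissions and $s_v<t$ at all its rejections. A consistent string has at most $n$ admissions.

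Fix a string with at most $n$ admissions and a phase $r$. The number of fresh blocks never increases. So the probability that the string is consistent and ends phase $r$ with more than $n_r$ fresh blocks is at most

$$\exp\big(-(T_0-n)(n/T)^{1-\eta}\big)=\exp\big(-nT^{\Omega(1)}\big).$$

There are at most $R(T+1)^n$ choices of string and phase. By a union bound and accuracy, the run on $B$ is *good* with probability $1-o(1)$. This means that its transcript is consistent and ends each phase $r$ with at most $n_r$ fresh blocks.

*Step 3: A survival test.* Let $v^*$ be the shortest prefix of the transcript with $m_{v^*}\le n_R$. Define

$$\phi=\frac{\mathbf 1[x\text{ is fresh at }v^*]}{m_{v^*}+1}\in[0,1],$$

with $\phi=0$ if there is no such prefix.

Consider the run on $B+x$. If $\phi>0$, then $v^*$ is the first prefix at which at most $n_R+1$ of all $n+1$ blocks are fresh, and $m_{v^*}+1$ is their number. As each of the $n+1$ blocks in turn plays the role of $x$, the values of $\phi$ thus sum to at most $1$. The blocks are exchangeable and the analyst is fixed, so

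$$\mathbb E_{B+x}\,\phi\le\frac1{n+1}.\tag{6}$$

*Step 4: An absent block survives longer.* Consider the run on $B$. Given $B$, the transcript is independent of $(\pi,x)$. The likelihood of $B$ is proportional to $\prod_v\pi_v^{s_v}(1-\pi_v)^{m_v-s_v}$. So the $\pi_v$ are conditionally independent, with laws $\mathrm{Beta}(1+s_v,\,b_r+m_v-s_v)$.

Given $B$ and the transcript, the probability that $x$ is fresh at $v^*$ is therefore a product over the admissions before $v^*$. An admission with parameters $(m,s,b)=(m_v,s_v,b_r)$ contributes the factor $(b+m-s)/(b+m+1)$.

In a good run, every admission has $s>\tau$ and $b-1\ge c(m+1)$. Hence

$$
\begin{aligned}
\ln\frac{b+m+1}{b+m-s}&=\int_{m-s+1}^{m+2}\frac{dy}{b-1+y}\\
&\le\Big(1+\frac1s\Big)\int_{m-s+1}^{m+1}\frac{dy}{b-1+y}\le\sigma\ln\frac{m+1}{m-s+1}.
\end{aligned}
$$

The first inequality holds because the integrand decreases. The second uses $b-1+y\ge(1+c)y$ for $y\le m+1$.

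An admission changes $m$ to $m-s$, and a rejection leaves it unchanged. The bounds telescope, so the product is at least $((m_{v^*}+1)/(n+1))^\sigma$. It follows that

$$\mathbb E_B\,\phi\ge\frac{1-o(1)}{n+1}\Big(\frac{n+1}{n_R+1}\Big)^{1-\sigma}.\tag{7}$$

Privacy gives $\mathbb E_B\phi\le e^\epsilon\mathbb E_{B+x}\phi+\delta$. With (6), (7) and $n\delta\to0$, we get

$$(1-\sigma)\ln\frac{n+1}{n_R+1}\le\epsilon+o(1).$$

But $1-\sigma\ge c(1-\eta/2)/(1+c)$ and $\ln(n_R+1)=o(\ln n)$. The left side is thus at least $(1+\eta)(1-\eta/2)\epsilon-o(1)$, a contradiction. $\square$

### B. A Matching Algorithm for Small Thresholds

For thresholds in the range of Theorem 4, the factor $\ln n$ cannot be replaced by $\ln(1/\delta)$ when $\delta$ is very small. We show this with the subsampling construction of [12].

> **Algorithm 2: Filtering on a Secret Sample**
>
> **Input:** database $D$ with at most $n$ blocks, parameters $T,k,\epsilon,\beta$.
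>
> 1. Set $\kappa=1-e^{-\epsilon}$, $\ell=\ln(6T/\beta)$, $\delta'=\beta/(12n)$ and $\theta=1/(8(k+\ln(1/\delta')))$.
> 2. Keep each block, secretly and independently, with probability $\kappa$.
> 3. Run Algorithm 1 on the kept blocks with slope $\theta$ and failure probability $\beta/3$, replacing each $\tau_j$ by $13\kappa\tau_j+\ell$.

**Theorem 5.** *Let $\epsilon\le1$ and $T\ge3$. Algorithm 2 is $(\epsilon,0)$-DP on any domain. If all thresholds lie in $[0,\tau]$, it has failure probability $\beta$ and margin*

$$O\Big(\tau+\frac{(k+\ln(n/\beta))\ln(T/\beta)}{\epsilon}\Big).$$

*Proof.* By Theorem 1 and (2), adding a block to the sample multiplies the probability of any transcript by at most $e^{k\theta}\le2$. Adding a block to $D$ therefore multiplies it by a factor in $[1-\kappa,1+\kappa]\subseteq[e^{-\epsilon},e^\epsilon]$. This proves privacy.

For accuracy we use a posterior argument of the kind in [18], [19]. Fix $D=\{x_1,x_2,\dots\}$ and a deterministic analyst. Let $\xi_i$ indicate that $x_i$ is kept. Let $\omega_i$ be the probability of $\xi_i=1$ given the full transcript and $\xi_1,\dots,\xi_{i-1}$.

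Given $\xi_1,\dots,\xi_{i-1}$, let $Q_0$ and $Q_1$ be the laws of the transcript for $\xi_i=0$ and $\xi_i=1$. By Theorem 1 and Lemma 1(a), they are $(1,\delta')$-indistinguishable. The set $A=\{Q_1>e^2Q_0\}$ satisfies $Q_1(A)\le Q_1(A)/e+\delta'$, so $Q_0(A)\le Q_1(A)\le2\delta'$. The same holds with the roles exchanged. Except with probability $4n\delta'=\beta/3$, we thus have $e^{-2}\kappa\le\omega_i\le e^2\kappa$ for all $i$.

Given the transcript, the weights $w_{ij}=p_j(x_i)\mathbf 1[x_i\text{ live at }j]\in[0,1]$ are fixed. The pooled significance of the sample is $\tilde q_j=\sum_iw_{ij}\xi_i$. For $\lambda=\pm1$, convexity and successive conditioning give

$$\mathbb E\Big[\exp\Big(\lambda\tilde q_j-(e^\lambda-1)\sum_iw_{ij}\omega_i\Big)\,\Big|\,\text{transcript}\Big]\le1.$$

Apply Markov's inequality for both signs and all $j$. Except with further probability $2Te^{-\ell}=\beta/3$,

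$$\frac{\kappa\,q_j(D)}{12}-\ell\le\tilde q_j\le13\kappa\,q_j(D)+\ell\qquad\text{for all }j.$$

The inner monitor has margin $\Delta_0=O(\ell/\theta)$ and fails with probability at most $\beta/3$. Outside the three failure events, query $j$ is rejected if $q_j(D)\le\tau_j$. It is admitted if $q_j(D)\ge156\tau_j+12(2\ell+\Delta_0)/\kappa$. Since $\kappa\ge\epsilon/2$, the claim follows. $\square$

## VII. Evaluation of the Bounds

### A. Comparison with Other Works

Table I compares the margins, each under the hypotheses of the result cited.

TABLE I: Margin for $T$ adaptive queries, with $\beta=1/\ln T$

| Setting | Earlier upper bound | This paper |
|---|---|---|
| Any size, fixed $k,\epsilon,\delta$ | $O((\sqrt{kL}+L)\ln T/\epsilon)$ for $\epsilon\le1$ [6] | $(1+o(1))\ln T/\theta^*$, optimal (Thm. 3) |
| Any size, $(1,0)$-DP | $O(T\ln T)$, by composition | $\Omega(T)$ (Cor. 1) |
| Any size, $1$-zCDP | $O(\sqrt{T\ln T})$, by composition | $\Omega(\sqrt T)$ (Cor. 1) |
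| $n$ blocks, $\delta=o(1/n)$, $k=O(\ln n)$, thresholds in $[0,\ln n\ln T/\epsilon]$ | $O(L\ln T/\epsilon)$ [6] | $\Theta(\ln n\ln T/\epsilon)$ (Thms. 4, 5) |

The leading constant of Theorem 4 is also sharp in one regime. In addition to its hypotheses, suppose that $n=T^{o(1)}$, $k=o(\ln n)$, $L=(1+o(1))\ln n$ and $\beta=1/\ln T$. Lemma 1(a) then gives $\theta^*\ge(1-o(1))\epsilon/\ln n$. By Theorems 1 and 4, the optimal margin is $(1+o(1))\ln n\ln T/\epsilon$.

For $k=1$ and $\theta\le\epsilon$, the smallest valid $\delta$ for the Gamma pair is

$$\max_{z\ge0}\big(e^{-z}-e^{\epsilon-e^\theta z}\big)=(1-e^{-\theta})\exp\Big(-\frac{\epsilon+\theta}{e^\theta-1}\Big).$$

At $\epsilon=1$ and $\delta=10^{-9}$, this gives an asymptotically optimal margin of about $17.4\ln T$.

### B. What Remains Open

For databases of bounded size, we have not determined the leading constant for larger $k$. Nor have we determined the order of the margin when thresholds are large and $\delta$ is smaller than every inverse polynomial in $n$. Our lower bounds do not address queries fixed in advance. They also concern accuracy on every query, and so do not bound the competitive ratio of a scheduler that only maximizes total significance.

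## VIII. Conclusion

We studied the cost of combining free rejections with individual privacy budgets. For adaptive queries on databases of unrestricted size, the asymptotically optimal margin is determined by a single test between two Gamma distributions, and fresh noise attains it. A product of two logarithms remains necessary for databases with fewer blocks than queries, in the range of Theorem 4. In both cases the source of the leakage is the time at which a block retires.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[2] M. Lécuyer, R. Spahn, K. Vodrahalli, R. Geambasu, and D. Hsu, "Privacy accounting and quality control in the Sage differentially private ML platform," in *SOSP*, 2019.

[3] W. Li, L. Xiang, Z. Zhou, and F. Peng, "Privacy budgeting for growing machine learning datasets," in *IEEE INFOCOM*, 2021.

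[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, no. 3–4, 2014.

[5] H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," in *COLT*, 2021.

[6] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," in *NeurIPS*, 2023.

[7] J. Liu and K. Talwar, "Private selection from private candidates," in *STOC*, 2019.

[8] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, "Differentially private combinatorial optimization," in *SODA*, 2010.

[9] P. Liu, A. Caulfield, M. Chen, R. Cummings, R. Geambasu, M. Lécuyer, and P. Tholoniat, "Adaptive target-charging with privacy filters and individual accounting," arXiv:2612.17559, 2026.

[10] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," in *NeurIPS*, 2021.

[11] A. Chaturvedi, H. L. Nguyen, and T. Nguyen, "Streaming submodular maximization with differential privacy," in *ICML*, 2023.

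[12] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon, "Individualized privacy accounting via subsampling with applications in combinatorial optimization," in *ICML*, 2024.

[13] M. Bafna and J. Ullman, "The price of selection in differential privacy," in *COLT*, 2017.

[14] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," in *FOCS*, 2017.

[15] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Lower bounds for differential privacy under continual observation and online threshold queries," in *COLT*, 2024.

[16] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[17] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, 2000.

[18] S. P. Kasiviswanathan and A. Smith, "On the 'semantics' of differential privacy: A Bayesian formulation," *J. Privacy and Confidentiality*, vol. 6, no. 1, 2014.

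[19] T. Steinke, M. Nasr, and M. Jagielski, "Privacy auditing with one (1) training run," in *NeurIPS*, 2023.
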